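# Preconditioned Crank–Nicolson Sampling with Arbitrary Noise and the Necessity of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Crank–Nicolson (pCN) sampler shrinks the current state by a factor $\gamma\in(0,1)$ and adds independent Gaussian noise. Lu, Jia and Meng showed that the noise may be a Gaussian mixture. We ask which targets on a separable Hilbert space can be sampled when the noise law is arbitrary. We prove that, for the best noise, the target mass of the states at which every proposal is rejected equals the total variation distance from the target to the finite Gaussian mixtures. An ergodic chain exists exactly when the target has a density with respect to a countable Gaussian mixture with a single covariance. We also classify all pairs of target and noise for which the kernel is well defined. These results follow from a Darmois–Skitovich theorem in which equality of two laws is weakened to their not being mutually singular. No moments, densities or series expansions are assumed. As an application, for Besov, Cauchy and uniform priors the acceptance rate tends to zero under mesh refinement, however the noise is retuned.

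## 1 Introduction

In subsurface flow and tomography, one infers an unknown function from a few noisy measurements. The Bayesian solution is a posterior measure on a function space [2], and it usually has to be explored by sampling. To avoid deterioration under mesh refinement, one designs the sampler on the function space itself. A Metropolis–Hastings method can accept a move only where the laws of the forward and reversed transitions overlap [3]. This is a severe requirement in infinite dimensions, where measures are typically singular.

For Gaussian priors, the pCN proposal meets the requirement [4, 5]. It has been extended in several directions:

- Adapt the Gaussian noise and the contraction to the likelihood [6, 7, 8].
- Transform a non-Gaussian prior into a Gaussian one by a nonlinear map [9].
- Replace the contraction by a random operator, or combine the proposal with its time reversal [10].
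- Keep the contraction and enlarge the class of noise laws.

Lu, Jia and Meng [1] follow the last direction. Their pCN-GM kernel uses Gaussian mixture noise and interpolates between pCN and the independence sampler of [11]. For Gaussian priors, they show that it is well defined and that the relation between its two coefficients is forced. In a separate theorem, they show that Gaussian mixtures approximate the posterior in total variation. This raises a question: *would still more general noise allow one to sample targets that Gaussian mixtures cannot approximate?*

The closest earlier results concern exact or nearly exact symmetry. Weiss [12] showed that a reversible first-order autoregression is Gaussian, and Hosseini [10] points to this obstruction for non-Gaussian priors. It is a form of the Kac–Bernstein and Darmois–Skitovich theorems [13]. Mahvari and Kramer [14] proved stability of Bernstein's theorem for vectors, in terms of characteristic functions. Dimension-free robustness theorems of the same family were recently proved for Gaussianity tests of bosonic pure states [15, 16, 17]. At the level of null sets, Shimomura [18] studied quasi-invariance under the entire orthogonal group. Feldman [19] showed that quasi-invariance under translations does not force a Gaussian measure class. To our knowledge, no earlier theorem treats non-singularity under a single rotation, which is the condition relevant to sampling.

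There are three difficulties. First, a Metropolis–Hastings proposal need not be reversible for any measure, and its acceptance rate may be arbitrarily small. Exact and near-exact characterizations therefore do not apply directly. Second, the target and the noise may have arbitrarily dependent coordinates, so Kakutani's criterion is unavailable. Third, no Gaussian reference measure is given, and one has to be constructed. Our contributions are as follows.

1. We prove that the overlap of a product measure with a rotated product measure is absolutely continuous with respect to a countable Gaussian mixture.
2. We determine the targets for which some noise gives a chain that accepts from almost every state, and those for which some noise gives an ergodic chain.
3. We classify all well-defined kernels. For a Gaussian prior, every admissible proposal is a total variation limit of pCN-GM proposals.
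4. We show that mesh-dependent tuning of the noise cannot remove the obstruction.

Section 2 states the results, Section 3 applies them to three classes of priors, and Section 4 discusses their scope. The standard facts we use are stated in Appendix A, and the proofs are in Appendix B.

## 2 pCN with arbitrary noise

### 2.1 Algorithm overview

Let $\mathcal H$ be a real separable Hilbert space. Gaussian measures $\mathcal N(m,\mathcal C)$ may be degenerate, so point masses are included. Mixtures have positive weights, and "countable" includes "finite".

For finite measures, $\rho\sim\rho'$ means equivalence, and $\rho\wedge\rho'$ is the largest measure below both. For probability measures we use

$$
d_{\rm TV}(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|,\qquad 
d_{\rm H}(\rho,\rho')=\Big(\int\big(\sqrt{d\rho}-\sqrt{d\rho'}\big)^2\Big)^{1/2}.
$$

Both distances contract under Markov kernels, and $\tfrac12d_{\rm H}^2\le d_{\rm TV}\le d_{\rm H}$.

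Fix $\gamma\in(0,1)$ and put $\beta=\sqrt{1-\gamma^2}$. Let the target $\mu$ and the noise law $\nu$ be arbitrary Borel probability measures on $\mathcal H$. The proposal $Q(u,\cdot)$ is the law of

$$
v=\gamma u+\beta\xi,\qquad \xi\text{ drawn from }\nu\text{ independently of }u. \tag{2.1}
$$

Since $\nu$ is arbitrary, the factor $\beta$ is only a normalization. The pCN-GM proposal is the case

$$
\nu=\sum_{j=1}^M w_j\,\mathcal N\big(\tfrac{1-\gamma}{\beta}m_j,\ \mathcal C_j\big),
$$

with components that are equivalent to a Gaussian prior and share its eigenfunctions.

Put $\pi(du,dv)=\mu(du)Q(u,dv)$, let $\pi^{\mathsf T}$ be its image under $(u,v)\mapsto(v,u)$, and define

$$
\omega=\pi\wedge\pi^{\mathsf T},\qquad a=\frac{d\omega}{d\pi},\qquad \bar a(u)=\int a(u,v)\,Q(u,dv).
$$

The algorithm proposes by (2.1) and accepts with probability $a(u,v)$. This is the Metropolis–Hastings rule of [3], the largest acceptance probability compatible with detailed balance. We use the following terms.

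- The *acceptance rate* is $\alpha_\gamma(\mu,\nu)=\int\bar a\,d\mu$.
- A state $u$ is *frozen* if $\bar a(u)=0$.
- The chain is *ergodic* if $\omega(A\times A^c)=0$ implies $\mu(A)\in\{0,1\}$. This is the condition for time averages to converge to $\mu$-averages from almost every start.
- The kernel is *well defined*, as in [1], if $\pi\sim\pi^{\mathsf T}$.

In the coordinates $(x,y)=(u,(v-\gamma u)/\beta)$, the measure $\pi$ becomes $\psi=\mu\otimes\nu$. The exchange of $u$ and $v$ becomes the orthogonal involution

$$
J(x,y)=(\gamma x+\beta y,\ \beta x-\gamma y).
$$

Thus $\omega$ becomes $\psi\wedge J\psi$, where $J\psi$ denotes the image measure. We call $\mathcal N(m,\mathcal C)\otimes\mathcal N(m',\mathcal C)$ a *Gaussian pair*. Its image under $J$ is the Gaussian pair with the same covariance and with means $J(m,m')$.

### 2.2 Rigidity theory of product measures

We proceed in three steps. We first isolate the part of a measure that is singular to a given family. We then treat nearly complete overlap, and finally reduce every nonzero overlap to that case.

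**Lemma 2.1.** *Let $\rho$ be a probability measure and $\mathcal F$ a nonempty family of probability measures on the same space. There is a measurable set $S$ such that $\rho|_S$ is singular to every member of $\mathcal F$, while $\rho|_{S^c}$ is absolutely continuous with respect to a countable mixture of members of $\mathcal F$.*

**Lemma 2.2.** *Put $\kappa=(1-\max\{\gamma,\beta\})^{1/2}$. Let $\psi,\psi'$ be product probability measures on $\mathcal H\times\mathcal H$ with $\epsilon:=d_{\rm H}(\psi,J\psi')<\kappa^2/9$. Then some Gaussian pair $G$ satisfies $d_{\rm TV}(\psi,G)\le3\epsilon/\kappa$.*

**Remark.** Lemma 2.1 is the exhaustion argument of Halmos and Savage [20]. Lemma 2.2 is a classical relative of [15, 16, 17], and we do not claim dimension-free stability as a new phenomenon. We include a proof because we need four different factors and an arbitrary angle. It uses a spectral estimate near the Gaussians, in the manner of Bianchi and Egnell [21], followed by a continuity argument along a flow, as in [22].

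For the last step, we introduce an artificial linear inverse problem. Let $\mathcal X$ be a separable Hilbert space, and let $\Pi_n$ be orthogonal projections of rank at most $2n$ that increase to the identity. For $o\in\Pi_n\mathcal X$, define the probability measure

$$
\rho^{n,o}(dw)\ \propto\ \exp\big(-\tfrac{n^2}{2}\|\Pi_nw-o\|^2\big)\,\rho(dw).
$$

It is the posterior for the prior $\rho$ and the data $\Pi_nw+n^{-1}Z_n=o$, where $Z_n$ is standard Gaussian on $\Pi_n\mathcal X$. It is equivalent to $\rho$, and it is Gaussian if $\rho$ is.

**Lemma 2.3.** *(a) Suppose probability measures $\rho_1,\rho_2$ and a Borel set $S$ satisfy $(\rho_1\wedge\rho_2)(S)>0$. Then there are data $o_n$ such that, along a subsequence,*

$$
d_{\rm TV}(\rho_1^{n,o_n},\rho_2^{n,o_n})\to0,\qquad \rho_1^{n,o_n}(S)\to1 .
$$

*(b) If $G$ is Gaussian, every probability measure $\rho\ll G$ is a total variation limit of finite mixtures of the measures $G^{n,o}$.*

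Part (a) is a form of the Blackwell–Dubins merging of opinions [23]. The Gaussian observations are borrowed from stochastic localization [24, 25]. They are useful here because they preserve the product structure in both coordinate systems at once.

**Theorem 2.4.** *For any product probability measures $\psi,\psi'$ on $\mathcal H\times\mathcal H$, there is a countable mixture of Gaussian pairs such that*

$$
\psi\wedge J\psi'\ \ll\ \sum_i w_i\,\mathcal N(m_i,\mathcal C_i)\otimes\mathcal N(m_i',\mathcal C_i).
$$

The Darmois–Skitovich theorem assumes $\psi=J\psi'$. Theorem 2.4 has content as soon as these two measures are not mutually singular.

**Remark.** One cannot obtain the theorem by extending Lemma 2.2 to a uniform bound at small overlap. On $\mathbb R$, take $\gamma=1/2$, let $\mu$ be uniform on $\{-N,\dots,N\}$, and let $2\beta\xi$ be uniform on $\{-3N,\dots,3N\}$. The acceptance rate is $(2N+1)/(6N+1)>1/3$. Yet $\mu\wedge G$ has mass at most $1/(2N+1)$ for every Gaussian $G$.

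### 2.3 Targets that can be sampled

Define

$$
s(\mu)=\inf\{d_{\rm TV}(\mu,\tilde\mu):\ \tilde\mu\text{ is a finite Gaussian mixture}\}.
$$

Let $S_\mu$ be the set given by Lemma 2.1 for $\mu$ and the family of all Gaussian measures.

**Theorem 2.5.** *Let $\mu$ be any probability measure on $\mathcal H$, and let $\gamma\in(0,1)$.*

*(a) For every noise law, $\mu$-almost every state in $S_\mu$ is frozen. Moreover,*

$$
\min_\nu\ \mu\{u:\bar a(u)=0\}=\mu(S_\mu)=s(\mu),
$$

*and the minimum is attained by a countable Gaussian mixture $\nu$.*

*(b) Some noise law gives an ergodic chain if and only if $\mu\ll\sum_iw_i\,\mathcal N(m_i,\mathcal C)$ for a countable mixture with one covariance $\mathcal C$. The noise can then be chosen as a countable mixture with that covariance.*

Part (a) answers our question. The two properties established separately in [1] are linked: a target is a limit of Gaussian mixtures if and only if some kernel of the form (2.1) accepts from almost every state.

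The obstruction also survives other acceptance rules, state-dependent mixture weights, and state-dependent choices among countably many step sizes.

**Corollary 2.6.** *Let $Q_1,Q_2,\dots$ be proposals of the form (2.1), each with its own noise law and its own $\gamma_j\in(0,1)$. Let $P$ be a $\mu$-reversible kernel such that, for $\mu$-almost every $u$,*

$$
P(u,\cdot)\ll\delta_u+\sum_j2^{-j}Q_j(u,\cdot).
$$

*Then $P(u,\{u\})=1$ for $\mu$-almost every $u\in S_\mu$.*

**Remark.** Both endpoints must be excluded. For $\gamma=0$, the choice $\nu=\mu$ samples any target. A random walk $v=u\pm h$, which corresponds to $\gamma=1$, accepts from almost every state whenever $\mu$ is quasi-invariant under translation by $h$.

### 2.4 Classification of well-defined kernels

For a covariance $\mathcal C$, let $V_{\mathcal C}=\mathcal H/\mathcal C^{1/2}\mathcal H$ be the algebraic quotient by the Cameron–Martin space. The null sets of $\mathcal N(m,\mathcal C)$ depend only on the class of $m$ in $V_{\mathcal C}$, so we use the same letter for a class and a representative. The map $J$ acts on $V_{\mathcal C}\times V_{\mathcal C}$.

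**Theorem 2.7.** *The kernel is well defined if and only if there are a covariance $\mathcal C$ and nonempty countable sets $A,B\subset V_{\mathcal C}$ such that*

$$
\mu\sim\sum_{m\in A}w_m\,\mathcal N(m,\mathcal C),\qquad 
\nu\sim\sum_{m'\in B}w'_{m'}\,\mathcal N(m',\mathcal C),\qquad J(A\times B)=A\times B .
$$

*If $A$ is finite, then $A=\{m\}$ and $B=\{\frac{1-\gamma}\beta m\}$ for some $m$.*

Infinite sets do occur. For example, take $A=B=\mathbb Q(\gamma,\beta)\,h$ with $h\notin\mathcal C^{1/2}\mathcal H$.

**Corollary 2.8.** *Let $\mu\sim\mu_0=\mathcal N(0,\mathcal C)$. The kernel is well defined if and only if $\nu\sim\mu_0$. In that case, for every $\eta>0$ there is a pCN-GM proposal $\tilde Q$ with $\sup_u d_{\rm TV}(Q(u,\cdot),\tilde Q(u,\cdot))<\eta$.*

This extends the uniqueness statement of [1] from rescalings of a Gaussian mixture to all noise laws.

### 2.5 Mesh independence

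A sequence of discretized algorithms need not converge to an algorithm on $\mathcal H$, because the noise may be retuned on each mesh. The obstruction persists nevertheless.

**Theorem 2.9.** *Let $\mu_n\to\mu$ weakly, let the noise laws $\nu_n$ be arbitrary, and let $\gamma_n$ stay in a compact subset of $(0,1)$. Then*

$$
\limsup_{n\to\infty}\alpha_{\gamma_n}(\mu_n,\nu_n)\le1-s(\mu).
$$

*Conversely, suppose $s(\mu)<1$ and each $\mu_n$ is the image of $\mu$ under an orthogonal projection. Then for each $\gamma\in(0,1)$ there are noise laws $\nu_n$ with $\inf_n\alpha_\gamma(\mu_n,\nu_n)>0$.*

## 3 Examples

We evaluate $s(\mu)$ for three classes of priors $\mu_0$. In each case the posterior $\mu$ may be any probability measure equivalent to $\mu_0$.

### 3.1 Non-Gaussian series priors

Let $\mu_0$ be the law of an almost surely convergent series $\sum_{k\ge1}\sigma_k\zeta_ke_k$. Here $\{e_k\}$ is an orthonormal basis, $\sigma_k\ne0$, and the $\zeta_k$ are independent with a common non-Gaussian law $p$. This includes the non-Gaussian Besov priors and the Cauchy and uniform series priors.

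Suppose $\mu_0$ is not singular to some Gaussian $G$. Apply Lemma 2.3(a) with $S=\mathcal H$ and with $\Pi_n$ the projection onto $e_1,\dots,e_n$. The variable $\langle u,e_{n+1}\rangle/\sigma_{n+1}$ has law $p$ under $\mu_0^{n,o_n}$ and is Gaussian under $G^{n,o_n}$. Hence $p$ is a limit of Gaussian laws and is itself Gaussian, a contradiction.

Therefore $s(\mu)=1$. Every proposal (2.1) is rejected almost surely, even when the noise has dependent coordinates. By Theorem 2.9, the best acceptance rate tends to zero along every weakly convergent discretization.

### 3.2 Hierarchical priors

Let $u=\tau Z$, where $\tau>0$ is independent of $Z$, and $Z$ has law $\mathcal N(0,\mathcal C)$ with infinitely many eigenpairs $(\lambda_k,e_k)$, $\lambda_k>0$. Put

$$
T(u)=\limsup_{n\to\infty}\frac1n\sum_{k\le n}\frac{\langle u,e_k\rangle^2}{\lambda_k}.
$$

Suppose first that $\tau$ has no atoms, as for a Student-$t$ prior. Consider the pair $(T(u_1+u_2),T(u_1-u_2))$. Under $\mu_0\otimes\mu_0$ both entries equal $\tau_1^2+\tau_2^2$, so the law of the pair is atomless and carried by the diagonal. Under $G\otimes G$ with $G$ Gaussian, the entries are independent, so the restriction of their law to the diagonal is purely atomic. Thus $\mu_0\otimes\mu_0\perp G\otimes G$, which forces $\mu_0\perp G$. Again $s(\mu)=1$.

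Suppose instead that $\tau$ is discrete and not constant. Then $s(\mu)=0$, so a suitable chain accepts from almost every state. However, the measures $\mathcal N(0,t^2\mathcal C)$ are mutually singular. By Theorem 2.5(b) and fact (G1) below, no noise makes the chain ergodic.

### 3.3 Singular priors on the line

Every Gaussian measure on $\mathbb R$ is either a point mass or equivalent to Lebesgue measure. Hence $s(\mu)$ is the mass of the singular continuous part of $\mu$. In particular, Theorem 2.4 has content even in the plane. A product measure with a singular continuous factor is singular to every product measure rotated through an angle that is not a multiple of $\pi/2$.

## 4 Discussion

For proposals that contract the state by a scalar and add independent noise, countable Gaussian mixture noise already reaches every target that can be reached. For the series priors of Section 3.1, a reversible sampler must change the form of the proposal, as in [9, 10].

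Our results concern existence, and they give no mixing rate. They also do not cover non-reversible chains, a continuum of random step sizes, or operator-valued contractions beyond those allowed by Corollary 2.6. We do not know whether Theorem 2.5(a) holds when $\gamma$ is replaced by a self-adjoint operator with spectrum in a compact subset of $(0,1)$.

## Appendix A. Three facts about Gaussian measures

**(G1) Feldman–Hájek and Cameron–Martin theorems [26].** Two Gaussian measures are equivalent or singular. Moreover, $\mathcal N(m,\mathcal C)\sim\mathcal N(m',\mathcal C')$ if and only if $\mathcal N(0,\mathcal C)\sim\mathcal N(0,\mathcal C')$ and $m-m'\in\mathcal C^{1/2}\mathcal H$.

Say that $\mathcal N(m,\mathcal C')$ has *type* $\mathcal C$ if $\mathcal N(0,\mathcal C')\sim\mathcal N(0,\mathcal C)$. Given countably many Gaussian measures, (G1) provides a Borel set that has measure one for those of type $\mathcal C$ and measure zero for the others. We call it a *separating set* for $\mathcal C$.

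**(G2) Reverse hypercontractivity [27].** If $Z,Z'$ are independent with law $G=\mathcal N(0,\mathcal C)$, then for Borel sets $A,B$,

$$
\mathbb P(Z\in A,\ \gamma Z+\beta Z'\in B)\ge\big(G(A)G(B)\big)^{1/(1-\gamma)} .
$$

**(G3) Borell's lemma [28].** Let $G$ be Gaussian, not necessarily centered, and let $K$ be closed, convex and symmetric with $G(K)\ge2/3$. Then $G((tK)^c)\le2^{-(t+1)/2}$ for $t\ge1$.

## Appendix B. Proofs of the results

### B.1 Proof of Lemma 2.1 (decomposition)

Among countable mixtures $\sigma$ of members of $\mathcal F$, maximize the mass of the part of $\rho$ that is absolutely continuous with respect to $\sigma$. A mixture of a maximizing sequence attains the supremum. For this $\sigma$, let $S$ be a $\sigma$-null set carrying the singular part of $\rho$. If $\rho|_S$ were not singular to some $F\in\mathcal F$, then $(\sigma+F)/2$ would give a larger mass. ∎

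### B.2 Proof of Lemma 2.2 (nearly complete overlap)

Write $\psi=\mu_1\otimes\mu_2$ and $\psi'=\mu_3\otimes\mu_4$. In Steps 1–3 we take $\mathcal H=\mathbb R^n$ and $\varphi=\mathcal N(0,I)$.

**Step 1: a spectral estimate.** Let $Z_1,Z_2$ be independent with law $\varphi$, and put $(Z_3,Z_4)=J(Z_1,Z_2)$. For a quadruple $h$ of mean-zero functions in $L^2(\varphi)$, define

$$
\|h\|^2=\sum_{i=1}^4\|h_i\|^2,\qquad Lh=h_1(Z_1)+h_2(Z_2)-h_3(Z_3)-h_4(Z_4).
$$

Let $\hat h_\sigma\in\mathbb R^4$ collect the four coefficients of the orthonormal Hermite polynomial with multi-index $\sigma$. Mehler's formula gives

$$
\|Lh\|^2=\sum_{|\sigma|\ge1}\hat h_\sigma^{\mathsf T}M_{|\sigma|}\hat h_\sigma,\qquad 
M_k=\begin{pmatrix}I&-B_k\\-B_k&I\end{pmatrix},\qquad 
B_k=\begin{pmatrix}\gamma^k&\beta^k\\ \beta^k&(-\gamma)^k\end{pmatrix}.
$$

The eigenvalues of $M_k$ are $1\pm\lambda$, where $\lambda$ runs over the eigenvalues of $B_k$.

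- For $k=1$, these are $\lambda=\pm1$. The kernel of $M_1$ consists of the vectors $(z,B_1z)$.
- For $k=2$, they are $1$ and $\gamma^2-\beta^2$. The kernel of $M_2$ is spanned by $(1,1,1,1)$.
- For $k\ge3$, we have $|\lambda|\le\gamma^k+\beta^k\le\max\{\gamma,\beta\}$.

Thus every nonzero eigenvalue of every $M_k$ is at least $\kappa^2$. The kernel of $L$ consists of the quadruples

$$
q_i(x)=\langle x,Kx\rangle-\operatorname{tr}K+\langle\ell_i,x\rangle,\qquad K=K^{\mathsf T},\quad(\ell_3,\ell_4)=J(\ell_1,\ell_2),
$$

and

$$
\|Lh\|\ge\kappa\|h\|\qquad\text{for }h\perp\ker L. \tag{B.1}
$$

**Step 2: a local estimate.** Call $G_i=\mathcal N(m_i,\Sigma)$, $1\le i\le4$, a *matched quadruple* if $\Sigma$ is positive definite and $(m_3,m_4)=J(m_1,m_2)$. Suppose the $\mu_i$ have Lebesgue densities, and put

$$
\delta=\inf\Big(\sum_id_{\rm H}(\mu_i,G_i)^2\Big)^{1/2},
$$

where the infimum runs over matched quadruples. We claim that

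$$
\delta\le\kappa/3\quad\Longrightarrow\quad\delta\le3\epsilon/\kappa. \tag{B.2}
$$

Assume $\delta\le\kappa/3$. We first check that the infimum is attained. Suppose the parameters of a nondegenerate Gaussian leave every compact set. Along a subsequence, either its mass on each ball tends to zero, or it concentrates on sets of vanishing Lebesgue measure. In both cases its total variation distance to a fixed absolutely continuous law tends to one. Minimizing sequences therefore stay in a compact set.

Take a minimizer and apply the map $x\mapsto\Sigma^{-1/2}(x-m_i)$ to $\mu_i$. This preserves $\epsilon$, $\delta$ and the class of matched quadruples. We may therefore assume that the minimizer is $G_i=\varphi$.

Write $\sqrt{d\mu_i/d\varphi}=c_i+h_i$, where $c_i\in[0,1]$ and $h_i$ has mean zero. Then $\|h_i\|^2=1-c_i^2$ and $d_{\rm H}(\mu_i,\varphi)^2=2(1-c_i)$. Hence

$$
1-c_i\le\|h_i\|,\qquad \|h\|\le\delta\le\sqrt2\,\|h\| .
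$$

For $q\in\ker L$ and small $|t|$, the probability measures proportional to $e^{tq_i}\varphi$ form a matched quadruple. Their covariance is $(I-2tK)^{-1}$, and their means are $t(I-2tK)^{-1}\ell_i$. The square roots of their densities have derivative $q_i/2$ in $L^2(\varphi)$ at $t=0$. Minimality gives $\sum_i\langle h_i,q_i\rangle=0$, so $h\perp\ker L$.

Abbreviate $h_i(Z_i)$ to $h_i$. Then $\epsilon$ is the $L^2$ norm of

$$
(c_1+h_1)(c_2+h_2)-(c_3+h_3)(c_4+h_4).
$$

Subtracting the mean does not increase this norm, and it leaves $Lh+R_{12}-R_{34}$, where

$$
R_{ij}=h_ih_j-(1-c_j)h_i-(1-c_i)h_j .
$$

The variables within each of the pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$ are independent. Therefore

$$
\|R_{12}\|+\|R_{34}\|\le3\|h_1\|\|h_2\|+3\|h_3\|\|h_4\|\le\tfrac32\|h\|^2 .
$$

By (B.1) and $\|h\|\le\kappa/3$,

$$
\epsilon\ge\kappa\|h\|-\tfrac32\|h\|^2\ge\tfrac\kappa2\|h\|\ge\tfrac\kappa3\delta .
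$$

This proves (B.2).

**Step 3: continuation.** For arbitrary $\mu_i$ on $\mathbb R^n$ and $t>0$, put $\mu_i^t=\mu_i*\mathcal N(0,tI)$. Let $\epsilon(t)$ and $\delta(t)$ be the corresponding quantities. Since $J$ preserves isotropic Gaussian noise, $\epsilon(t)\le\epsilon$.

The function $\delta(t)$ is continuous, because

$$
d_{\rm H}(\mu_i^t,\mu_i^{t'})\le d_{\rm H}\big(\mathcal N(0,tI),\mathcal N(0,t'I)\big).
$$

It tends to zero as $t\to\infty$, because dominated convergence gives

$$
d_{\rm TV}\big(\mu_i^t,\mathcal N(0,tI)\big)\le\int d_{\rm TV}\big(\mathcal N(x,tI),\mathcal N(0,tI)\big)\,\mu_i(dx)\to0 .
$$

By (B.2), $\delta(t)$ never lies in the nonempty interval $(3\epsilon/\kappa,\kappa/3]$. Hence $\delta(t)\le3\epsilon/\kappa$ for every $t>0$. The squared Hellinger distance is subadditive on products. So $\mu_1^t\otimes\mu_2^t$ is within $3\epsilon/\kappa$ of a Gaussian pair in total variation.

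**Step 4: passage to the limit.** For general $\mathcal H$, project the four measures onto the first $n$ vectors of an orthonormal basis, or onto all of them if there are fewer. This does not increase $\epsilon$. Apply Step 3 with $t=n^{-2}$. We obtain measures $\psi_n\to\psi$ weakly and Gaussian pairs $G_n$ with

$$
d_{\rm TV}(\psi_n,G_n)\le3\epsilon/\kappa<\kappa/3<1/5 .
$$

By tightness, there is a compact convex symmetric set $K$ with $\psi_n(K)\ge9/10$ for all $n$. Then $G_n(K)\ge2/3$, so $(G_n)$ is tight by (G3).

Let $G$ be a weak limit point. It is a product of two Gaussian measures whose characteristic functions have equal modulus, so it is a Gaussian pair. Lower semicontinuity of total variation under weak convergence gives $d_{\rm TV}(\psi,G)\le3\epsilon/\kappa$. ∎

### B.3 Proof of Lemma 2.3 (conditioning on artificial data)

Let $W$ have law $\lambda$, and put $O_n=\Pi_nW+n^{-1}Z_n$ with $Z_n$ independent of $W$. Since $\mathbb E\|n^{-1}Z_n\|^2\le2/n$, we have $O_n\to W$ in probability.

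Given $(W,O_n)$, draw $W_n$ from $\lambda^{n,O_n}$. The pairs $(W_n,O_n)$ and $(W,O_n)$ have the same law. Thus $W_n$ has law $\lambda$, and $W_n\to W$ in probability. For every $f\in L^1(\lambda)$, it follows that

$$
\mathbb E\int|f(w)-f(W)|\,\lambda^{n,O_n}(dw)=\mathbb E|f(W_n)-f(W)|\to0 . \tag{B.3}
$$

Indeed, this is clear for bounded continuous $f$. It extends by density because the expression is a seminorm bounded by $2\|f\|_{L^1(\lambda)}$.

(a) Take $\lambda=(\rho_1+\rho_2)/2$ and $f_i=d\rho_i/d\lambda$. Along a subsequence, the integral in (B.3) tends to zero almost surely for each of $f=f_1,f_2,\mathbf 1_S$. By hypothesis, the event

$$
W\in S,\qquad f_1(W)>0,\qquad f_2(W)>0
$$

has positive probability. Fix an outcome in this event for which the three limits hold, and let $o_n$ be its data. Since

$$
\rho_i^{n,o}=\frac{f_i\,\lambda^{n,o}}{\int f_i\,d\lambda^{n,o}},
$$

we get $d_{\rm TV}(\rho_i^{n,o_n},\lambda^{n,o_n})\to0$ for $i=1,2$. We also have $\lambda^{n,o_n}(S)\to1$. Both assertions follow.

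(b) Take $\lambda=G$ and $f=d\rho/dG$. Define

$$
\tilde\rho_n(A)=\mathbb E\big[f(W)\,G^{n,O_n}(A)\big]=\mathbb E\big[f(W)\mathbf 1_A(W_n)\big].
$$

Since $\rho(A)=\mathbb E[f(W_n)\mathbf 1_A(W_n)]$, (B.3) gives $d_{\rm TV}(\rho,\tilde\rho_n)\to0$. Each $\tilde\rho_n$ is an average of the measures $G^{n,o}$ over $o$ in a finite-dimensional space. The map $o\mapsto G^{n,o}$ is continuous in total variation, so this average is a limit of finite mixtures. ∎

### B.4 Proof of Theorem 2.4 (rigidity of the overlap)

Apply Lemma 2.1 to $\psi$ and the family of Gaussian pairs, obtaining a set $S$. It suffices to prove that $(\psi\wedge J\psi')(S)=0$. Suppose otherwise.

On $\mathcal X=\mathcal H\times\mathcal H$, take $\Pi_n=P_n\oplus P_n$, where the $P_n$ are orthogonal projections of rank at most $n$ increasing to the identity. The likelihood $\exp(-n^2\|\Pi_nw-o\|^2/2)$ factorizes over the two coordinates, so $\psi^{n,o}$ is a product measure. Since $J$ is an isometric involution commuting with $\Pi_n$,

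$$
(J\psi')^{n,o}=J\big((\psi')^{n,Jo}\big).
$$

This is the image under $J$ of a product measure.

Lemma 2.3(a) provides measures $\psi_n=\psi^{n,o_n}$ such that, along a subsequence,

$$
d_{\rm H}\big(\psi_n,(J\psi')^{n,o_n}\big)\to0,\qquad\psi_n(S)\to1 .
$$

By Lemma 2.2, there are Gaussian pairs $G_n$ with $d_{\rm TV}(\psi_n,G_n)\to0$. On the other hand, $\psi_n|_S\ll\psi|_S$ and $\psi|_S\perp G_n$. Hence $d_{\rm TV}(\psi_n,G_n)\ge\psi_n(S)\to1$, a contradiction. ∎

### B.5 Proof of Theorem 2.5 (frozen states and ergodicity)

Write $S=S_\mu$.

**The identity $s(\mu)=\mu(S)$.** Every finite Gaussian mixture is singular to $\mu|_S$, so $s(\mu)\ge\mu(S)$. This settles the case $\mu(S)=1$. Otherwise, $\mu(\cdot\mid S^c)$ is a countable convex combination of laws, each absolutely continuous with respect to a Gaussian. By Lemma 2.3(b), it is a limit of finite Gaussian mixtures. Its distance from $\mu$ is $\mu(S)$, which gives the reverse inequality.

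**States in $S$ are frozen.** In the variables $(u,v)$, Theorem 2.4 gives

$$
\omega\ll\sum_iw_i\Gamma_i, \tag{B.4}
$$

where the two marginals of each $\Gamma_i$ are Gaussian with the same covariance. The first marginal of $\omega$ is $\bar a\mu$. It is therefore absolutely continuous with respect to a countable Gaussian mixture. Since $\mu|_S$ is singular to that mixture, $\int_S\bar a\,d\mu=0$.

**Construction of the noise.** Let $\mu|_{S^c}\ll\sum_ip_iG_i$ with $G_i=\mathcal N(m_i,\mathcal C_i)$. Let $f_i$ be the density of the absolutely continuous part of $\mu$ with respect to $G_i$. With a normalizing constant $c$, put

$$
\nu=c\sum_{i,j:\ \mathcal C_i=\mathcal C_j}p_ip_j\,\mathcal N\Big(\frac{m_j-\gamma m_i}{\beta},\ \mathcal C_i\Big).
$$

For such $i,j$, let $\pi_{ij}$ be the law of $(m_i+Z,\ m_j+\gamma Z+\beta Z')$, where $Z,Z'$ are independent with law $\mathcal N(0,\mathcal C_i)$. Then $\pi\ge cp_ip_jf_i(u)\,\pi_{ij}$ and $\pi_{ji}^{\mathsf T}=\pi_{ij}$. Consequently,

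$$
\omega\ge c\,p_ip_j\min\{f_i(u),f_j(v)\}\,\pi_{ij}. \tag{B.5}
$$

If $\mu(A\setminus S)>0$, then $G_i(A\cap\{f_i>0\})>0$ for some $i$, since otherwise $\mu|_A$ would be singular to every $G_i$. Now (G2) and (B.5) with $j=i$ give $\omega(A\times A)>0$.

The frozen set $A=\{\bar a=0\}$ satisfies $\omega(A\times\mathcal H)=0$. Hence $\mu(A\setminus S)=0$, which completes (a).

**Sufficiency in (b).** Here $\mu(S)=0$, and we may take all the $\mathcal C_i$ equal in the construction above. If $0<\mu(A)<1$, choose an index $i$ for $A$ and an index $j$ for $A^c$ as before. Then (G2) and (B.5) give $\omega(A\times A^c)>0$.

**Necessity in (b).** Suppose the chain is ergodic. Every Borel subset of the frozen set then has measure zero or one. If the frozen set has positive measure, $\mu$ is a point mass and the conclusion holds. We may therefore assume $\mu\sim\bar a\mu$.

Choose a component in (B.4) that is not singular to $\omega$, and let $\mathcal C$ be the covariance of its marginals. Let $D$ be a separating set for $\mathcal C$ among all marginals of the $\Gamma_i$. Each $\Gamma_i$ is carried by $D\times D$ or by $D^c\times D^c$. Thus

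$$
\omega(D\times D^c)=0,\qquad \mu(D)\ge\omega(D\times D)>0 .
$$

Ergodicity gives $\mu(D)=1$. So $\mu$ is absolutely continuous with respect to a countable mixture of Gaussians of type $\mathcal C$. By (G1), each of their covariances can be replaced by $\mathcal C$. ∎

### B.6 Proof of Corollary 2.6 (dominated kernels)

Put $\pi_j(du,dv)=\mu(du)Q_j(u,dv)$, and let $\rho$ be the off-diagonal part of $\mu(du)P(u,dv)$. The measure $\rho$ is symmetric and absolutely continuous with respect to $\sum_j2^{-j}\pi_j$. Hence

$$
\rho\ll\sum_{i,j}2^{-i-j}\,\pi_i\wedge\pi_j^{\mathsf T}.
$$

Fix $i,j$, and put $\gamma=\sqrt{\gamma_i\gamma_j}$, $\beta=\sqrt{1-\gamma^2}$ and $\tilde v=\sqrt{\gamma_j/\gamma_i}\,v$. Under $\pi_i$, the variables $u$ and $\tilde v-\gamma u$ are independent. Under $\pi_j^{\mathsf T}$, the variables $\tilde v$ and $u-\gamma\tilde v$ are independent.

In the coordinates $(u,(\tilde v-\gamma u)/\beta)$, the two measures therefore have the form $\psi$ and $J\psi'$. By Theorem 2.4, the first marginal of $\rho$ is absolutely continuous with respect to a countable Gaussian mixture. This marginal equals $(1-P(u,\{u\}))\,\mu(du)$, so it vanishes on $S_\mu$. ∎

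### B.7 Proofs of Theorem 2.7 and Corollary 2.8 (well-defined kernels)

Sufficiency in Theorem 2.7 holds because $J$ permutes the measure classes of the Gaussian pairs indexed by $A\times B$. For necessity, suppose that $\psi=\mu\otimes\nu$ is equivalent to $J\psi$.

**A single covariance.** By Theorem 2.4, $\psi$ is absolutely continuous with respect to a countable mixture of Gaussian pairs. Choose one that is not singular to $\psi$, and call its covariance $\mathcal C$. Let $D$ be a separating set for $\mathcal C$ among all the factors. Then

$$
\mu(D)\nu(D)>0,\qquad\mu(D)\nu(D^c)=\mu(D^c)\nu(D)=0 .
$$

So $\mu(D)=\nu(D)=1$. By (G1), we may assume that all the pairs have covariance $\mathcal C$.

Write $\mathcal N_m=\mathcal N(m,\mathcal C)$. Different classes in $V_{\mathcal C}$ give mutually singular measures. Hence there are countable sets $A,B\subset V_{\mathcal C}$ and Borel sets $E_m,F_{m'}$ such that

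$$
\mu\sim\sum_{m\in A}w_m\,\mathcal N_m|_{E_m},\qquad\nu\sim\sum_{m'\in B}w'_{m'}\,\mathcal N_{m'}|_{F_{m'}},
$$

with every summand nonzero. The set $A\times B$ consists exactly of the pairs $(m,m')$ for which $\psi$ is not singular to $\mathcal N_m\otimes\mathcal N_{m'}$. It is therefore invariant under $J$.

**The sets $E_m$ and $F_{m'}$ have full measure.** Fix representatives of $(m,m')\in A\times B$, and put $(\hat m,\hat m')=J(m,m')$. Compare the absolutely continuous parts of $J\psi$ and $\psi$ with respect to $\mathcal N_{\hat m}\otimes\mathcal N_{\hat m'}$. This gives

$$
J(E_m\times F_{m'})=E_{\hat m}\times F_{\hat m'}
$$

up to a null set. Thus $J$ maps the product measure

$$
\chi=\mathcal N_m(\cdot\mid E_m)\otimes\mathcal N_{m'}(\cdot\mid F_{m'})
$$

to a product measure. Lemma 2.2 with $\epsilon=0$ shows that $\chi$ is Gaussian. By (G1), it is equivalent to $\mathcal N_m\otimes\mathcal N_{m'}$. Hence $\mathcal N_m(E_m)=\mathcal N_{m'}(F_{m'})=1$.

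**The finite case.** Let $x\in A$ and $y,y'\in B$. Invariance gives $(\gamma x+\beta y,\ \beta x-\gamma y')\in A\times B$. Applying $J$ again yields

$$
x+\beta\gamma(y-y')\in A .
$$

If $A$ is finite, iteration forces $y=y'$, so $B=\{y\}$. Then $\beta x-\gamma y=y$ for every $x\in A$. Hence $A=\{x\}$ and $y=\frac{\beta}{1+\gamma}x=\frac{1-\gamma}{\beta}x$. This proves Theorem 2.7.

**Gaussian priors.** Let $\mu\sim\mu_0$, and suppose the kernel is well defined. Each Gaussian component of $\mu$ in Theorem 2.7 is absolutely continuous with respect to $\mu_0$, and hence equivalent to it. Thus $A=\{0\}$, $B=\{0\}$ and $\nu\sim\mu_0$. The converse follows from $J(\mu_0\otimes\mu_0)=\mu_0\otimes\mu_0$.

Finally, apply Lemma 2.3(b) to $\nu\ll\mu_0$, with $\Pi_n$ taken from an eigenbasis of $\mathcal C$. The measures $\mu_0^{n,o}$ are equivalent to $\mu_0$. Their covariance $\mathcal C(I+n^2\Pi_n\mathcal C)^{-1}$ is diagonal in that basis. Their finite mixtures $\tilde\nu$ are therefore pCN-GM noise laws, and $d_{\rm TV}(Q(u,\cdot),\tilde Q(u,\cdot))=d_{\rm TV}(\nu,\tilde\nu)$ for every $u$. ∎

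### B.8 Proof of Theorem 2.9 (mesh refinement)

Pass to a subsequence along which the acceptance rates converge to their upper limit and $\gamma_n\to\gamma\in(0,1)$. Let $J_n$ be the involution with parameter $\gamma_n$, and put

$$
\psi_n=\mu_n\otimes\nu_n,\qquad\omega_n=\psi_n\wedge J_n\psi_n .
$$

The measure $\omega_n$ is $J_n$-invariant, and its mass is the acceptance rate. Its images under $(x,y)\mapsto x$ and $(x,y)\mapsto\gamma_nx+\beta_ny$ are both dominated by $\mu_n$. Since $(\mu_n)$ is tight and $\beta_n$ is bounded below, $(\omega_n)$ is tight. Along a further subsequence it converges weakly to a finite measure $\omega_\infty$, and $J\omega_\infty=\omega_\infty$.

The sequence $(\nu_n)$ need not be tight. Embed $\mathcal H$ homeomorphically as a Borel subset of a compact metric space $\bar{\mathcal H}$. Passing to a subsequence, we may assume that $\nu_n\to\bar\nu$ weakly on $\bar{\mathcal H}$. The inequality $\omega_n\le\mu_n\otimes\nu_n$ then passes to the limit on $\mathcal H\times\bar{\mathcal H}$.

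Since $\omega_\infty$ is carried by $\mathcal H\times\mathcal H$, we get $\omega_\infty\le\mu\otimes\nu$ for any probability measure $\nu\ge\bar\nu|_{\mathcal H}$ on $\mathcal H$. By invariance,

$$
\omega_\infty\le(\mu\otimes\nu)\wedge J(\mu\otimes\nu).
$$

Its mass is therefore at most $\alpha_\gamma(\mu,\nu)$, which is at most $1-s(\mu)$ by Theorem 2.5(a).

For the converse, Theorem 2.5(a) gives a noise law $\nu$ with $\alpha_\gamma(\mu,\nu)>0$. Let $\nu_n$ be its image under the projection that defines $\mu_n$. Applying this projection to both coordinates commutes with $J$ and does not increase total variation. Since $1-\alpha_\gamma(\mu,\nu)=d_{\rm TV}(\psi,J\psi)$, we obtain $\alpha_\gamma(\mu_n,\nu_n)\ge\alpha_\gamma(\mu,\nu)$ for every $n$. ∎
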